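\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{fullpage}

\def\dell{{\sf d}}
\def\AAS{\textsc{all-agents-sat}}
\DeclareMathOperator{\med}{med}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{instance}{Example}

\begin{document}

\title{Short Proofs for Satisfactory Budget Division}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several agents each propose a way of spending at most one unit of budget on $m$ projects, and an agent accepts a division if it meets at least $\tau$ of her $m$ demands. Gourv\`es, Lampis, Melissinos and Pagourtzis proved that, for $\tau=m/2$, three agents can always be satisfied within the budget, and that a suitable division can be found in polynomial time. We give a short, self-contained proof of this theorem. It keeps their averaging strategy, but replaces their classification, matching and case analysis of the projects by one explicit table. We also give a short proof of their pseudopolynomial time bound for deciding whether all agents can be satisfied when $\tau=m-1$ and every agent's demands sum to exactly $1$. Our argument shows that this problem is in fact solvable in strongly polynomial time.
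\end{abstract}

\section{Introduction}

Dividing a common budget among projects is a basic task of computational social choice. When the participants disagree, one can look for a compromise that grants each of them sufficiently many of her requests. Gourv\`es, Lampis, Melissinos and Pagourtzis \cite{GLMP} formalized this idea, and studied when such a compromise exists and how hard it is to find. Two of their theorems have long proofs. The purpose of this article is to prove both by short, direct arguments.

\subsection{The Model}

We use the model of \cite{GLMP}, and write $[k]=\{1,\ldots,k\}$. The projects form the set $[m]$ and the agents form the set $N=[n]$. Agent $i$ has a \emph{demand vector} $\dell^i\in[0,1]^m$ with
\begin{equation}\label{eq:mass}
\sum_{j=1}^m \dell^i_j\le 1.
\end{equation}
The demands are \emph{tight} if (\ref{eq:mass}) is an equality for every agent.

A \emph{solution} is a vector ${\bf x}\in[0,1]^m$. Its \emph{cost} is $\sum_j x_j$, and it is \emph{budget-feasible} if its cost is at most $1$. It \emph{locally satisfies} agent $i$ for project $j$ if $x_j\ge\dell^i_j$, and it \emph{satisfies} her if this happens for at least $\tau$ projects. We consider the \emph{at-least-half scenario} $\tau=m/2$ and the \emph{all-but-one scenario} $\tau=m-1$. Note that when $m$ is odd, the former requires $(m+1)/2$ projects.

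\subsection{Contributions and Organization}

We revisit two questions from \cite{GLMP}. That article does not designate one main theorem. Our primary target is its three-agent theorem, which has the longest proof, and we also treat its principal algorithmic result.

\begin{itemize}
\item Why can three agents always be satisfied when $\tau=m/2$? This is Theorem~3 of \cite{GLMP}. In Section~\ref{sec:three} we prove it in full, including its algorithmic part. Either some agent's own demand vector satisfies everybody, or we write down three solutions, each satisfying everybody, whose costs add up to at most $3$. Ties between demands and the parity of $m$ need no separate treatment.

\item Why is it tractable to decide whether all agents can be satisfied when $\tau=m-1$ and the demands are tight? Theorem~5 of \cite{GLMP} gives a pseudopolynomial algorithm. In Section~\ref{sec:single} we show that guessing one agent and two projects determines which demand every agent gives up. This yields a strongly polynomial algorithm, with no recursion.
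\end{itemize}

Neither proof relies on any outside result.

\subsection{Related Work}

Bogomolnaia et al.\ \cite{BMS} studied the division of a public resource under approval preferences. Freeman et al.\ \cite{FPPV} let each voter propose a complete division, as here, and aggregated the proposals with coordinate-wise generalized medians in the tradition of Moulin \cite{Moulin}. See Cembrano et al.\ \cite{CFSU} for recent work in this direction. The coordinate-wise median also appears in our construction, although on its own it may exceed the budget.

The closest work is \cite{GLMP}, and we know of no other proofs of the two theorems. Our three-agent proof takes its framework from Appendix~B of that article: permute each column of the demand matrix so that every row satisfies all agents, then output the cheapest row. The reduction to a majority cycle, the three special projects, and the values assigned to these projects are also due to its authors.

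The bulk of their proof concerns the other $m-3$ projects. After reducing to odd $m$, they sort the projects into seven classes and derive a system of inequalities between the class sizes. They use it to build a perfect matching in two stages, and they then prescribe a permutation for each of nine kinds of matched pairs. We show that all of this can be omitted. One row takes the median of each remaining column, and the other two share the maxima and minima according to an \emph{arbitrary} balanced split. (An exchange of maxima and minima occurs, for two agents and four projects, in Proposition~2 of \cite{GLMP}.) We obtain the three special projects by intersecting majorities. This is the classical reason why a majority cycle on three alternatives contains Condorcet's cyclic profile, cf.\ Sen \cite{Sen}; here the projects play the role of the voters.

For the all-but-one scenario, the algorithm of \cite{GLMP} branches recursively so as to shrink the unspent budget by a constant factor. It has one rule for agents whose residual demands admit a balanced partition, and another for agents with a single large residual demand. Our argument is different: it compares all the agents with the one who is closest to being fully satisfied.

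\section{Satisfying Three Agents: At-Least-Half Scenario}\label{sec:three}

In this section the agents are $a$, $b$ and $c$, and we identify each of them with her demand vector. For a project $j$, let $\max_j\ge\med_j\ge\min_j$ be the three numbers $a_j,b_j,c_j$ in sorted order.

\begin{theorem}[{\cite[Theorem 3]{GLMP}}]\label{thm:three}
Let $\tau=m/2$. For three agents and any number $m$ of projects, some budget-feasible solution satisfies all the agents. One can be found with $O(m)$ additions and comparisons.
\end{theorem}

\begin{proof}
Say that $u$ \emph{beats} $v$ if $u_j>v_j$ for more than $m/2$ projects $j$, that is, if the solution $v$ does not satisfy agent $u$. If some agent is unbeaten, output her demand vector. Otherwise, since two agents cannot beat each other, the three agents form a cycle: say $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$. Any two sets of more than $m/2$ projects intersect. Hence there are three projects, necessarily distinct, which we number $1,2,3$, such that
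\begin{equation}\label{eq:cycle}
a_1>b_1>c_1,\qquad b_2>c_2>a_2,\qquad c_3>a_3>b_3 .
\end{equation}
Split the other $m-3$ projects arbitrarily into sets $P$ and $Q$ whose sizes differ by at most one, so that $|P|,|Q|\ge m/2-2$. The left table defines three solutions. The right table lists the agents that they locally satisfy for the first three projects, as read from (\ref{eq:cycle}).
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc|cc}
 & 1 & 2 & 3 & j\in P & j\in Q\\ \hline
{\bf x} & a_1 & c_2 & b_3 & \max_j & \min_j\\
{\bf y} & c_1 & b_2 & a_3 & \min_j & \max_j\\
{\bf z} & b_1 & a_2 & c_3 & \med_j & \med_j
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
 & 1 & 2 & 3\\ \hline
{\bf x} & \text{all} & a,c & b\\
{\bf y} & c & \text{all} & a,b\\
{\bf z} & b,c & a & \text{all}
\end{array}
\]
Each solution locally satisfies each agent for two of the first three projects, so she needs only $m/2-2$ more. For ${\bf x}$ these are supplied by $P$, and for ${\bf y}$ by $Q$. For ${\bf z}$, recall that the agent who beats her demands more than she does for over $m/2$ projects. By (\ref{eq:cycle}), exactly two of these lie in $\{1,2,3\}$. For each of the others her demand is not the maximum, so it is at most the median. Thus each of ${\bf x},{\bf y},{\bf z}$ satisfies all three agents.

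Finally, ${\bf x}+{\bf y}+{\bf z}=a+b+c$, so by (\ref{eq:mass}) the cheapest of the three solutions costs at most $1$. The whole construction takes a constant number of passes over the projects.
\end{proof}

The following instance shows the construction at work.

\begin{instance}
On the left are the demands of $a,b,c$, which form a cycle as in the proof. On the right are ${\bf x},{\bf y},{\bf z}$ for $P=\{4\}$ and $Q=\{5\}$.
\[
\begin{pmatrix}
0.4 & 0 & 0.2 & 0.3 & 0.1\\
0.3 & 0.4 & 0 & 0.1 & 0.2\\
0 & 0.3 & 0.35 & 0.2 & 0.15
\end{pmatrix}
\qquad\qquad
\begin{pmatrix}
0.4 & 0.3 & 0 & 0.3 & 0.1\\
0 & 0.4 & 0.2 & 0.1 & 0.2\\
0.3 & 0 & 0.35 & 0.2 & 0.15
\end{pmatrix}
\]
Taking the median for every project would cost $1.15$. The three solutions cost $1.1$, $0.9$ and $1$, and we output ${\bf y}$.
\end{instance}

\section{Satisfying All Agents: All-But-One Scenario with Tight Demands}\label{sec:single}

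We now allow any number of agents, and turn to the decision problem studied in \cite{GLMP}.

\begin{definition}
\AAS$(\tau)$ asks, for given demand vectors, whether some budget-feasible solution satisfies every agent with threshold $\tau$.
\end{definition}

When $\tau=m-1$, the only difficulty is to choose the demand that each agent gives up. The idea is that the agent who comes closest to having all her demands met can stand in for the unknown solution. Since her demands are tight, her vector is so close to that solution that comparing another agent with her reveals what this agent gives up.

\begin{theorem}\label{thm:tight}
For $m\ge2$ and tight demands, \AAS$(m-1)$ can be decided with $O(n^2m^3)$ additions, subtractions and comparisons, and a solution is returned if one exists. For rational demands, the algorithm is strongly polynomial.
\end{theorem}

\begin{proof}
First test whether one of the $n$ demand vectors satisfies all agents, and if so output it. Otherwise, for each agent $r$ and each two distinct projects $q,s$, define $\pi:N\to[m]$ by
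\[
\pi(i)=
\begin{cases}
q & \text{if } \dell^i_q\ge\dell^r_q,\\
\text{a project $j$ maximizing } \dell^i_j-\dell^r_j & \text{otherwise,}
\end{cases}
\]
where in the second case $s$ is chosen only if it is the unique maximizer. Let ${\bf x}^\pi$ be given by
\[
x^\pi_j=\max\bigl(\{0\}\cup\{\dell^i_j : i\in N,\ \pi(i)\ne j\}\bigr).
\]
This solution locally satisfies each agent $i$ for every project other than $\pi(i)$, so it satisfies all agents. Output a budget-feasible ${\bf x}^\pi$ if one is found, and answer no otherwise.

There are fewer than $nm^2$ triples $(r,q,s)$. Each triple, and each of the $n$ initial tests, takes $O(nm)$ operations. Apart from counters, the only numbers computed are differences of two demands and sums of at most $m$ demands. This gives the time bounds.

It remains to prove that the algorithm succeeds when the initial tests fail and some budget-feasible ${\bf x}$ satisfies all agents. By increasing a coordinate, we may assume that ${\bf x}$ costs exactly $1$. Each $\dell^i$ differs from ${\bf x}$ but has the same cost, so it exceeds ${\bf x}$ for some project $p(i)$. This project is unique because $i$ is satisfied. Let $e_i=\dell^i_{p(i)}-x_{p(i)}>0$ be her shortfall.

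Choose $r$ minimizing $e_r$, let $q=p(r)$, and choose $s\ne q$ maximizing $x_s-\dell^r_s$. As ${\bf x}$ and $\dell^r$ have the same cost, the nonnegative numbers $x_j-\dell^r_j$ with $j\ne q$ add up to $e_r>0$. Since also $x_q-\dell^r_q<0$, we get
\begin{equation}\label{eq:gap}
x_j-\dell^r_j\le e_r\quad\text{for all $j\in[m]$, with strict inequality if $j\ne s$.}
\end{equation}
We claim that this triple gives $\pi(i)=p(i)$ for every agent $i$.
\begin{itemize}
\item If $p(i)=q$, then $\dell^i_q=x_q+e_i\ge x_q+e_r=\dell^r_q$, so $\pi(i)=q$.
\item If $p(i)\ne q$, then $\dell^i_q\le x_q<\dell^r_q$, so the second case of the definition applies. For every $j\ne p(i)$,
\[
\dell^i_j-\dell^r_j\;\le\;x_j-\dell^r_j\;\le\;e_r\;\le\;e_i\;=\;\dell^i_{p(i)}-x_{p(i)}\;\le\;\dell^i_{p(i)}-\dell^r_{p(i)} .
\]
Thus $p(i)$ is a maximizer, and by (\ref{eq:gap}) the only other possible maximizer is $s$. The tie-breaking rule gives $\pi(i)=p(i)$.
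\end{itemize}
Hence $\dell^i_j\le x_j$ whenever $j\ne\pi(i)$. It follows that $x^\pi_j\le x_j$ for all $j$, so ${\bf x}^\pi$ is budget-feasible.
\end{proof}

Theorem~\ref{thm:tight} implies Theorem~5 of \cite{GLMP}. Its restrictions are needed unless P${}={}$NP. By Theorems~4 and~6 of \cite{GLMP}, the problem is strongly NP-complete for $\tau=m-1$ with general demands, and for $\tau=m-k$ with tight demands and any fixed $k\ge2$.

\section{Conclusion and Future Work}

We have reproved two theorems of \cite{GLMP}. For three agents and $\tau=m/2$, at most three projects need individual attention, and the maximum, median and minimum demands take care of the rest. For tight demands and $\tau=m-1$, it is enough to try $O(nm^2)$ explicit solutions.

Theorem~\ref{thm:three} fails for four agents and three projects \cite[Example~1]{GLMP}. It would be interesting to determine, for each $n\ge4$, the values of $m$ for which all agents can always be satisfied when $\tau=m/2$. Our arguments also do not settle the complexity of \AAS$(m/2)$, a question raised in \cite{GLMP}.

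\begin{thebibliography}{9}

\bibitem{BMS}
A.~Bogomolnaia, H.~Moulin, and R.~Stong.
Collective choice under dichotomous preferences.
\emph{Journal of Economic Theory}, 122(2):165--184, 2005.

\bibitem{CFSU}
J.~Cembrano, R.~Freeman, U.~Schmidt-Kraepelin, and M.~Utke.
Social welfare in budget aggregation.
arXiv:2602.23027, 2026.

\bibitem{FPPV}
R.~Freeman, D.~M. Pennock, D.~Peters, and J.~Wortman Vaughan.
Truthful aggregation of budget proposals.
\emph{Journal of Economic Theory}, 193:105234, 2021.

\bibitem{GLMP}
L.~Gourv\`es, M.~Lampis, N.~Melissinos, and A.~Pagourtzis.
Satisfactory budget division.
arXiv:2502.00484, 2025. Extended abstract in the proceedings of AAMAS 2025.

\bibitem{Moulin}
H.~Moulin.
On strategy-proofness and single peakedness.
\emph{Public Choice}, 35(4):437--455, 1980.

\bibitem{Sen}
A.~K. Sen.
A possibility theorem on majority decisions.
\emph{Econometrica}, 34(2):491--499, 1966.

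\end{thebibliography}

\end{document}
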